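# How Many Directions Does Training Need? A Johnson–Lindenstrauss Theorem for Noisy Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can often be trained inside one fixed random subspace of small dimension. Existing explanations either linearize the network or ask only whether the subspace contains a good point. We analyze the training process itself, for an arbitrary loss. Our setting is continuous-time gradient flow with isotropic Gaussian noise, matching weight decay and initialization, and gradients clipped at $\Lambda\ge1$ times the noise level. In the subspace version the norm of the trainable vector is held fixed.

We prove that a Gaussian subspace of dimension $O(\varepsilon^{-2}(\Lambda^2+\log\frac1{\varepsilon\delta}))$ reproduces full-space training in the following sense. At every time, the law of the weights, averaged over the projection, is within $\delta$ in total variation of that of a full-space run whose gradient error has time-averaged mean square at most $\varepsilon^2\Lambda^2$. No convexity, smoothness or large width is assumed, and the bound involves neither the number of parameters nor the training time. For small fixed $\varepsilon$ and large $\Lambda$, the order $\varepsilon^{-2}\Lambda^2$ is necessary for some time-dependent loss. We deduce that the two procedures have nearly the same expected training and test errors at a dimension polynomial in $\Lambda$ and the training time. We also obtain a global optimization guarantee for subspace training of mean-field networks with bounded neurons.

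## 1 Introduction

Li et al. (2018) restricted the $D$ weights of a network to a random $d$-dimensional subspace and found that training still succeeds for $d\ll D$. They called the smallest workable $d$ the *intrinsic dimension*. The recent manuscript *How Much Can You Project?* (Anonymous, 2026) turns this observation into a question about dynamics: when does training in a fixed random subspace behave like training in the whole space? It studies the question at infinite width, through the neural tangent kernel (NTK) and the Johnson–Lindenstrauss (JL) lemma, and leaves finite width open.

Outside the kernel regime there are three obstacles.

- The JL lemma concerns vectors chosen independently of the projection, whereas the gradients met during training depend on it.
- A nonconvex flow can amplify a perturbation exponentially, so comparing trajectories gives dimension bounds exponential in time.
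- For $d\ll D$, a projected gradient is nearly orthogonal to the true one, so the trajectories are not close to begin with.

**Our approach.** We keep the noise of training in the model, and we compare laws instead of trajectories. We ask what error in the gradients would make full-space training produce the same distribution of weights as subspace training. To bound this error, we view the current weights as a particle and the other $d-1$ directions of the subspace as a finite heat bath. Training pushes the bath out of equilibrium by only $O(\Lambda^2)$ nats, however long it runs, and this disturbance is shared among $d-1$ exchangeable directions.

### 1.1 Our Contributions

All results concern the clipped, noisy, continuous-time dynamics of Section 3, with a dense Gaussian projection and a trainable vector of fixed norm.

Theorem 4.1 shows that dimension $C\varepsilon^{-2}(\Lambda^2+\log\frac1{\varepsilon\delta})$ suffices for a mean-square gradient error $\varepsilon^2\Lambda^2$, averaged over any time horizon. This is the JL bound with $\Lambda^2$ in place of the logarithm of the number of points. The update rule need only be bounded and measurable, so networks of any finite width and depth are covered, whether or not they learn features.

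Theorem 4.2 shows that the order $\varepsilon^{-2}\Lambda^2$ is optimal for small fixed $\varepsilon$ and large $\Lambda$. The example is a time-dependent loss run for a long time. The factor $\Lambda^2$ is already needed for a fixed linear loss.

Corollaries 4.3 and 4.4 transfer guarantees from full-space training to subspace training. We make no claim about noiseless or discrete-time optimizers.

## 2 Related Work

**Intrinsic Dimension and Random Subspace Training.** The experiments of Li et al. (2018) were extended by Gressmann et al. (2020) and Aghajanyan et al. (2021). Larsen et al. (2022) use Gordon's escape theorem to study whether a random subspace meets a low-loss set. Cheng et al. (2026) refine this for convex and quadratic targets, and they single out the further question of whether gradient-based training can find such a point. Anonymous (2026) is closest to our question, and our critical dimension is modeled on theirs. Their argument needs a kernel that stays frozen as the width diverges. We use none of their results. We know of no earlier dimension-free comparison of fixed-subspace and full-space dynamics for general nonconvex losses.

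**Langevin Dynamics in Subspaces.** Random coordinate Langevin methods (Ding et al., 2021) draw fresh directions at every step. Those directions are independent of the iterate, so the first obstacle above does not arise. Izmailov et al. (2019) run Bayesian inference in a fixed subspace and evaluate it empirically.

**Finite Heat Baths and Kinetic Theory.** Bonetto et al. (2017, 2025) approximate a thermostat by a finite reservoir in the Kac collision model, uniformly in time. Our heat-bath picture is analogous, but it includes an arbitrary bounded force and needs estimates independent of $D$. Three further ideas come from earlier work. Matching marginals by conditioning the coefficients is due to Gyöngy (1986). Our moment equations form a BBGKY hierarchy; see Lacker (2023) for entropy bounds along such hierarchies. Lemma A.2 is a Gaussian analogue of velocity averaging (Golse et al., 1988).

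**Mean-Field Networks.** Nitanda et al. (2022) and Chizat (2022) prove convergence of full-space mean-field Langevin dynamics. The neuron-by-neuron log-Sobolev argument in Corollary 4.4 follows Chen et al. (2022). What is new there is its validity in a subspace.

## 3 Background and Preliminaries

Write the weights as $\theta=\theta_0+\sigma x$ with $x\in\mathbb R^D$. The point $\theta_0$ may be zero or a pretrained model. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. The letters $C,c$ denote positive absolute constants.

An *update rule of level* $\Lambda\ge1$ is a Borel map $b:[0,\infty)\times\mathbb R^D\to\mathbb R^D$ with $|b_t(x)|\le\Lambda$. The main example is a clipped negative gradient. The dependence on $t$ allows any learning-rate schedule and any fixed sequence of minibatches.

**Full-space training.** This is the diffusion
$$
dZ_t=(b_t(Z_t)-Z_t)\,dt+\sqrt2\,dW_t,\qquad Z_0\sim\gamma. \tag{1}
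$$
In the original units, $\sigma$ is the noise in each weight, and $\sigma\Lambda$ is the largest displacement that the gradient can hold against weight decay. So $\Lambda$ is the ratio of the distance training can travel to the noise in a single weight.

**Subspace training.** Let $d=n+1\ge2$. Draw $G\in\mathbb R^{D\times d}$ once, with independent standard Gaussian entries, and put $P=G/\sqrt n$. Let $\Pi_\phi$ be the orthogonal projection onto $\phi^\perp$. We train $\phi\in\mathbb R^d$ by
$$
d\phi_t=\big(\Pi_{\phi_t}P^\top b_t(P\phi_t)-\phi_t\big)dt+\sqrt2\,\Pi_{\phi_t}dW'_t,\qquad X_t=P\phi_t, \tag{2}
$$
where $W'$ is a $d$-dimensional Brownian motion and $\phi_0$ is uniform on the sphere of radius $\sqrt n$. By Itô's formula $\phi_t$ stays on this sphere. Also $X_0\sim\gamma$, so both procedures start from the same law. Both equations have unique weak solutions, by Girsanov's theorem.

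### 3.1 Problem Formulation

For $d<D$, the path $(X_t)$ lies in a proper subspace and the path $(Z_t)$ does not. We therefore compare laws at each fixed time, including the randomness of $G$. Corollary 4.3 returns to a single draw of $G$.

A *perturbed run* is a solution of
$$
d\tilde Z_t=(b_t(\tilde Z_t)+\xi_t-\tilde Z_t)\,dt+\sqrt2\,dW_t,\qquad\tilde Z_0\sim\gamma,
$$
where the *gradient error* $\xi$ is progressively measurable.

**Definition 3.1 (Faithfulness).** Subspace training is *$(\varepsilon,\delta)$-faithful* if for every $T>0$ there is a perturbed run on $[0,T]$ with
$$
\sup_{t\le T}\mathrm{TV}(\mathrm{law}\,X_t,\mathrm{law}\,\tilde Z_t)\le\delta,\qquad \frac1T\int_0^T\mathbb E|\xi_t|^2dt\le\varepsilon^2\Lambda^2 .
$$

**Definition 3.2 (Critical dimension).** $d^*(\varepsilon,\delta,\Lambda)$ is the least $d_0$ such that faithfulness holds for all $d\ge d_0$, all $D$, and all update rules of level $\Lambda$.

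## 4 A Kinetic Theory Approach

### 4.1 Main Result: Faithfulness for All Time

The proof has three stages, carried out in Appendix A.

**Stage I: the bath stays near equilibrium.** Rotate $\mathbb R^d$ so that $\phi_t$ points along the first axis. The first column of $G$ becomes $X_t$, and the other $n$ columns form the bath. The log-Sobolev inequality on the sphere bounds the $L^4$ norm of their joint density by $e^{C\Lambda^2}$ at all times.

**Stage II: the bath acts like isotropic noise.** Conditionally on $X_t$, the second-moment matrix of a bath vector is typically within $O(\Lambda/\sqrt n)$ of the identity. This is not enough, because the gradient error also contains the *divergence* of that matrix in $\mathbb R^D$, while the dynamics smooths in only $n$ directions. We bound the divergence through a hierarchy of moment equations whose $k$th level has size $(C\Lambda/\sqrt n)^k$. An averaging lemma closes the hierarchy.

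**Stage III: the gradient error.** We write the equation for the law of $X_t$ as a full-space Fokker–Planck equation and bound its extra drift.

**Theorem 4.1 (Main Result).** *Let $\Lambda\ge1$ and $\varepsilon,\delta\in(0,\frac12]$. For every $D$ and every update rule of level $\Lambda$, the subspace training (2) is $(\varepsilon,\delta)$-faithful whenever*
$$
d\ \ge\ \frac{C}{\varepsilon^2}\Big(\Lambda^2+\log\frac1{\varepsilon\delta}\Big). \tag{3}
$$

Width, depth and sample size enter only through the choice of $\Lambda$.

### 4.2 Lower Bounds and the Critical Dimension

**Theorem 4.2 (Lower Bounds).** *Let $\delta\le\frac14$.*

*(a) For the constant rule $b=\Lambda\mathbf e_1$, subspace training is not $(\frac14,\delta)$-faithful if $2\le d\le\Lambda^2/400$.*

*(b) Let $\varepsilon\le c$, and let $\Lambda$ be sufficiently large in terms of $\varepsilon$. There are $D$, a time-dependent $\Lambda$-Lipschitz loss $U_t$ on $\mathbb R^D$, and a dimension $d\ge c\varepsilon^{-2}\Lambda^2$ at which subspace training with $b_t=-\nabla U_t$ is not $(\varepsilon,\delta)$-faithful.*

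Hence, for fixed small $\varepsilon$ and $\delta$ and all sufficiently large $\Lambda$,
$$
c\,\varepsilon^{-2}\Lambda^2\le d^*(\varepsilon,\delta,\Lambda)\le C\varepsilon^{-2}\Lambda^2 .
$$
The loss in (b) explains the analogy with the JL lemma. It makes training inspect $e^{c\Lambda^2}$ directions in turn and settle on one that the projection stretches.

### 4.3 Training and Test Error

The first consequence compares (2) with the unperturbed dynamics (1).

**Corollary 4.3.** *Let $b$ have level $\Lambda\ge1$, let $T>0$, and let $\tau,\varepsilon,\delta\in(0,\frac12]$.*

*(a) Fix a Borel function $h:\mathbb R^D\to[0,1]$, such as the training or test error. If*
$$
d\ge C\tau^{-2}(1+\Lambda^2T)\Big(\Lambda^2+\log\frac{1+T}{\tau\delta}\Big),
$$
*then with probability at least $1-2\delta$ over $G$ we have $\big|\mathbb E[h(X_T)\mid G]-\mathbb Eh(Z_T)\big|\le\tau$.*

*(b) Under (3), if $\mathbb P(Z_T\in A)\le e^{-s}$ for a Borel set $A$ and some $s>0$, then $\mathbb P(X_T\in A)\le\delta+(\varepsilon^2\Lambda^2T/4+\log2)/s$.*

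These bounds are polynomial in $T$ even when the flow is chaotic. If a convergence proof tolerates small gradient errors, $T$ drops out of the dimension altogether.

As an example, take a mean-field network with $m$ neurons $x=(x^1,\dots,x^m)\in(\mathbb R^p)^m$ and loss
$$
\mathcal L(x)=\frac1N\sum_{k=1}^N\ell_k\Big(\frac1m\sum_{i=1}^m\psi_k(x^i)\Big).
$$
Assume that $\psi_k$ is $C^1$ with $|\psi_k|\le1$ and $|\nabla\psi_k|\le1$, as for a tanh neuron on inputs in the unit ball. Assume that $|\ell_k'|\le1$ and $0\le\ell_k''\le1$. For a probability measure $\mu$ on $\mathbb R^p$, define $\mathcal L(\mu)$ by replacing the inner average with $\int\psi_k\,d\mu$. Let $\gamma_p$ be the standard Gaussian measure on $\mathbb R^p$.

**Corollary 4.4.** *For this network let $b=-\beta m\nabla\mathcal L$ with $\beta\ge1$. If (3) holds with $\Lambda^2=\beta^2m$, then for every $T>0$,*
$$
\frac1T\int_0^T\mathbb E\mathcal L(X_t)\,dt\le\inf_\mu\Big\{\mathcal L(\mu)+\frac{\mathrm{KL}(\mu\|\gamma_p)}\beta\Big\}+\frac2m+e^{2\beta}\Big(\frac2T+\frac{\beta\varepsilon^2}2\Big)+2\delta .
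$$

At fixed temperature and accuracy, $O(m)$ random directions therefore suffice for $D=mp$ parameters, whatever $p$ and $N$ are. The factor $e^{2\beta}$ is the usual log-Sobolev constant of the full-space analysis.

## 5 Conclusion

For clipped noisy gradient flow, restricting training to a fixed random subspace has the same effect on the law of the weights as a small gradient error. In the worst case, for small $\varepsilon$ and large $\Lambda$, the dimension required is of order $\varepsilon^{-2}\Lambda^2$. We have not treated finite step sizes, optimizers with memory, or structured projections. We also do not know whether the exponent of $\varepsilon$ improves for a loss that does not depend on time.

## A Theoretical Analysis: The Upper Bound

### A.1 Notation and Setup

Write a $D\times d$ matrix by columns as $(x,y_1,\dots,y_n)$. Let $\mathsf E$ denote Gaussian integration in all these variables, and $\mathsf E_y$ integration in the $y_j$ only. The Euclidean norm of a tensor is $|\cdot|$, and $\|\cdot\|$ is the Gaussian $L^2$ norm. For functions of these variables, $\nabla=\nabla_x$ and $\nabla_j=\nabla_{y_j}$. The adjoint of $\nabla$ is $\nabla^*u=x\cdot u-\operatorname{div}u$, and on tensors it contracts the last index.

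Rotations of the pair $(x,y_j)$ are generated by
$$
R_j=y_j\cdot\nabla-x\cdot\nabla_j .
$$
Let $\mathcal H$ be the space of $g\in L^2$ with every $R_jg\in L^2$. Rotations preserve the Hermite degree, so the Hermite truncations of $g\in\mathcal H$ converge to $g$ in $\mathcal H$. We call $g$ *symmetric* if it is invariant under permutations of the $y_j$.

We use three standard facts.

**(F1)** For a vector field $u\in H^1(\gamma)$,
$$
\|\nabla^*u\|^2=\|u\|^2+\mathsf E\sum_{a,b}\partial_au_b\,\partial_bu_a\le\|u\|^2+\|\nabla u\|^2 .
$$

**(F2)** (Mueller and Weissler, 1982.) Let $\omega$ be the uniform measure on $S^n$, and let $\mathcal E(u)=\frac1n\int|\nabla_Su|^2d\omega$. Then $\mathrm{Ent}_\omega(u^2)\le2\mathcal E(u)$.

**(F3)** (Trevisan, 2016, Theorem 2.5.) Let a weakly continuous curve of probability measures $(\nu_t)_{t\le T}$ solve $\partial_t\nu=\Delta\nu-\operatorname{div}(v\nu)$ in distributions, with $\int_0^T\!\int|v|\,d\nu_t\,dt<\infty$. Then $dZ=v_t(Z)dt+\sqrt2\,dW$ has a weak solution with marginals $\nu_t$.

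**The joint density.** Given $G$, the point $w_t=\phi_t/\sqrt n$ has a density $p=p_t^G$ with respect to $\omega$. It is the weak solution of
$$
n\,\partial_tp=\Delta_Sp-\operatorname{div}_S(pv),\qquad v_t(w)=\Pi_wG^\top b_t(Gw),\qquad p_0=1. \tag{4}
$$
For each $G$ the field $v$ is bounded. By standard parabolic theory, $p$ is continuous and lies in $L^2(0,T;H^1)$, with time derivative in $L^2(0,T;H^{-1})$. This justifies the energy identities below.

Put $V_t=|v_t|^2/n$. For fixed $w$, conditionally on $Gw$, the variable $V_t(w)$ has the law of $|b_t(Gw)|^2\chi_n^2/n$.

We allow $G$ to be conditioned, since Corollary 4.3 needs this. Let $\mathcal G$ be a Borel set of matrices that is invariant under $G\mapsto GO$ for orthogonal $O$ and has $\mathbb P(\mathcal G)\ge\delta$. For Theorem 4.1, take $\mathcal G$ to be the whole space. Let $\mathbf e_0,\dots,\mathbf e_n$ be the basis of $\mathbb R^d$, and put
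$$
z=\mathbf 1_{\mathcal G}/\mathbb P(\mathcal G),\qquad f_t(G)=z(G)\,p_t^G(\mathbf e_0).
$$

By uniqueness in (4), $zp_t^G(O\mathbf e_0)=f_t(GO)$. In particular $f_t$ is symmetric. The derivative of $zp_t^G$ at $O\mathbf e_0$ in the direction $O\mathbf e_j$ is $(R_jf_t)(GO)$. Averaging over a Haar-distributed $O$ therefore turns $\mathbb E\int\cdot\,d\omega$ into $\mathsf E$. Under this correspondence $zp$ becomes $f$, the point $Gw$ becomes $x$, and $\nabla_S$ becomes $(R_1,\dots,R_n)$. Thus $\rho_t=\mathsf E_yf_t$ is the density of $X_t$ given $\mathcal G$, with respect to $\gamma$.

### A.2 Stage I: Uniform-in-Time Bounds on the Joint Density

**Lemma A.1.** *Let $K=\delta^{-4}e^{216\Lambda^2}$ and $n\ge2\log K$. For all $T,\eta>0$,*
$$
\sup_t\mathsf Ef_t^4\le K,\qquad\int_0^T\mathsf Ef_t^2(R_1f_t)^2dt\le KT,\qquad\int_0^T\mathsf E\frac{(R_1f_t)^2}{f_t+\eta}dt\le C\Lambda^2T .
$$

*Proof.* Fix $G$. Put $u=p^2$, $A=\int p^4d\omega\ge1$ and $\kappa=\log\int e^{18V}d\omega\ge0$. By (4),
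$$
A'=-3\mathcal E(u)+\frac6n\int u\langle v,\nabla_Su\rangle d\omega\le-2\mathcal E(u)+9\int u^2V\,d\omega .
$$
The entropy inequality and (F2) give $18\int u^2V\,d\omega\le\mathrm{Ent}(u^2)+A\kappa\le2\mathcal E(u)+A\kappa$. Hence
$$
A'\le-\mathcal E(u)+\tfrac12A\kappa. \tag{5}
$$

Apply Jensen's inequality to $\log p^{-3}$ under the probability measure $p^4\omega/A$. Since $\int p\,d\omega=1$, this gives $\mathrm{Ent}(p^4)\ge\frac13A\log A$. So $(\log A)'\le-\frac16\log A+\frac12\kappa$, and
$$
\log A_t\le\int_0^t\tfrac16e^{-(t-s)/6}\,3\kappa_s\,ds .
$$
Because $n\ge432\Lambda^2$,
$$
\mathbb Ee^{6\kappa_s}\le\mathbb E\int e^{108V_s}d\omega\le(1-216\Lambda^2/n)^{-n/2}\le e^{216\Lambda^2}.
$$
Jensen's inequality in time now gives $\mathbb EA_t^2\le e^{216\Lambda^2}$. By Cauchy–Schwarz, $\mathbb EA_t\kappa_t\le e^{216\Lambda^2}$. Integrating (5) and using $A_T\ge A_0$ yields $\int_0^T\mathbb E\mathcal E(u)\,dt\le Te^{216\Lambda^2}$. The first two claims follow, since $z\le1/\delta$.

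For the third, $g=zp$ also solves the equation in (4), with constant initial value. Thus
$$
\frac d{dt}\int(g+\eta)\log(g+\eta)\,d\omega\le-\frac1{2n}\int\frac{|\nabla_Sg|^2}{g+\eta}d\omega+\frac12\int gV\,d\omega .
$$
By Jensen's inequality, the integral being differentiated is smallest at time $0$. The third quantity in the lemma is therefore at most $\int_0^T\mathsf E[f_tV_t]\,dt$. With $q=\log K\le n$,
$$
\mathsf E[fV]\le(\mathsf E[fV^q])^{1/q}\le\|f\|^{1/q}\|V\|_{L^{2q}}\le C\Lambda^2 .\qquad\square
$$

Splitting into $\{f\le1\}$ and $\{f>1\}$ shows that $f\in L^2(0,T;\mathcal H)$.

### A.3 Stage II: The Moment Hierarchy

The first lemma says that six bath vectors already give a full derivative in $x$, in every dimension $D$.

**Lemma A.2 (Averaging).** *For $g\in\mathcal H$ depending only on $(x,y_1,\dots,y_6)$,*
$$
\|\nabla\mathsf E_yg\|\le\|g\|+\tfrac12\Big(\sum_{j\le6}\|R_jg\|^2\Big)^{1/2}.
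$$

*Proof.* We may assume that $g$ is a polynomial. Write $g=\sum_\ell g_\ell$, where $g_\ell$ has Hermite degree $\ell$ in $y$, so that $g_0=\mathsf E_yg$. We have $R_j=\nabla_j^*\nabla-\nabla^*\nabla_j$. The first term raises the $y$-degree by one, and the second lowers it by one. Put
$$
\alpha_\ell^2=\sum_j\|\nabla_j^*\nabla g_\ell\|^2,\qquad\beta_\ell^2=\sum_j\|\nabla^*\nabla_jg_\ell\|^2 .
$$

Apply (F1) to both sums. The cross terms coincide, and equal
$$
\tau_\ell=\sum_j\mathsf E\sum_{a,b}\big(\partial_{x_a}\partial_{y_{jb}}g_\ell\big)\big(\partial_{x_b}\partial_{y_{ja}}g_\ell\big)\le\sum_j\|\nabla_j\nabla g_\ell\|^2=\ell\|\nabla g_\ell\|^2 .
$$
Thus $\alpha_\ell^2=6\|\nabla g_\ell\|^2+\tau_\ell$ and $\beta_\ell^2=\ell\|g_\ell\|^2+\tau_\ell$. It follows that
$$
\beta_\ell^2\le\ell\|g_\ell\|^2+\frac\ell{\ell+6}\alpha_\ell^2 .
$$

Let $r_\ell$ be the norm of the part of $(R_jg)_{j\le6}$ of $y$-degree $\ell$. Then $\alpha_\ell\le r_{\ell+1}+\beta_{\ell+2}$, so
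$$
\alpha_{2k}\le r_{2k+1}+\sqrt{2k+2}\,\|g_{2k+2}\|+\sqrt{\tfrac{k+1}{k+4}}\,\alpha_{2k+2}.
$$
The recursion terminates, because $g$ is a polynomial. With $\pi_k^2=6/((k+1)(k+2)(k+3))$ it gives
$$
\sqrt6\,\|\nabla g_0\|=\alpha_0\le\sum_{k\ge0}\pi_k\big(r_{2k+1}+\sqrt{2k+2}\,\|g_{2k+2}\|\big).
$$
Finish by Cauchy–Schwarz, using $\sum\pi_k^2=\frac32$ and $\sum(2k+2)\pi_k^2=6$. $\square$

Let $Q_j=y_jy_j^\top-I$. For symmetric $g\in\mathcal H$ define the tensor-valued functions of $x$
$$
B_k[g]=\mathsf E_y[g\,Q_1\otimes\dots\otimes Q_k],\qquad J_k[g]=\mathsf E_y[(R_{k+1}g)\,Q_1\otimes\dots\otimes Q_k\otimes y_{k+1}].
$$

**Lemma A.3 (Hierarchy).** *Let $n\ge12$ and let $g\in\mathcal H$ be symmetric. For $0\le k\le n/2$, with $0^0=1$,*
$$
\|B_k\|^2+\|\nabla B_k\|^2\le C(4k/n)^k\big(\|g\|^2+\|R_1g\|^2\big). \tag{6}
$$
*For $0\le k\le n/2-1$,*
$$
\nabla B_k=J_k+\nabla^*B_{k+1}. \tag{7}
$$

*Proof.* Put $n'=n-6$. Let $h$ be symmetric in $y_1,\dots,y_{n'}$, let $\mathsf E'$ integrate these variables, and let $\Theta$ be a unit tensor. The variables $\langle\Theta,Q_{j_1}\otimes\dots\otimes Q_{j_k}\rangle$, for $j_1<\dots<j_k\le n'$, are orthogonal and have second moment at most $2^k$. They all have the same inner product with $h$. Bessel's inequality gives
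$$
|\mathsf E'[h\,Q_1\otimes\dots\otimes Q_k]|^2\le2^k\binom{n'}k^{-1}\mathsf E'h^2\le(4k/n)^k\,\mathsf E'h^2 .
$$
Use this for $h=g$ and for $h=R_jg$ with $j>n'$. Then apply Lemma A.2 to each entry of $\mathsf E'[g\,Q_1\otimes\dots\otimes Q_k]$, which is a function of $x$ and the last six bath vectors. This proves (6).

By (6) it suffices to check (7) for polynomials. Write $y=y_{k+1}$ and $\Phi=Q_1\otimes\dots\otimes Q_k$. Gaussian integration by parts in $y$ gives
$$
\mathsf E_y[\Phi\,y_aR_{k+1}g]=\sum_b\partial_{x_b}\mathsf E_y[\Phi\,y_ay_b\,g]-\sum_bx_b\,\mathsf E_y[\Phi\,(y_ay_b-\delta_{ab})\,g].
$$
The right side is $\partial_{x_a}B_k-(\nabla^*B_{k+1})_a$. $\square$

Applying (6) directly to $f$ would cost a factor $e^{C\Lambda^2}$. The next two results replace this factor by its logarithm. In both, $L\ge2$ is an integer, $\eta>0$, and $F\in\mathcal H$ is symmetric with
$$
\eta\le F\le e^L\eta .
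$$
We write $\varrho=\mathsf E_yF$, $B_k=B_k[F]$ and $J_k=J_k[F]$.

**Lemma A.4 (Conditional Moments).** *There is an absolute constant $C_1$ such that the following holds for $n\ge8L$, with $\lambda=C_1\sqrt{L/n}$. For $0\le k\le L$ and almost every $x$,*
$$
|B_k|\le\lambda^k\varrho,\qquad|J_k|\le C\lambda^k\Big(\varrho\;\mathsf E_y\frac{(R_1F)^2}F\Big)^{1/2}.
$$

*Proof.* Fix $x$; all norms in this proof are in $y$. Choose $k+1$ disjoint blocks of $r=\lfloor n/(k+1)\rfloor$ indices, and let $\bar Q_i$ be the average of the $Q_j$ over block $i$. Put $q=4L/(k+1)$. Then $q\ge2$ and $q/r\le8L/n\le1$. Since $F/\varrho$ is a probability density bounded by $e^L$, every random variable $H$ satisfies
$$
\mathsf E_y[FH^2]\le\varrho\,e^{2L/q}\|H\|_{L^q}^2=\varrho\,e^{(k+1)/2}\|H\|_{L^q}^2 . \tag{8}
$$

For a matrix $A$, diagonalizing its symmetric part writes $\langle A,\bar Q_i\rangle$ as a weighted sum of independent centered $\chi_1^2$ variables. Bernstein's inequality gives
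$$
\|\langle A,\bar Q_i\rangle\|_{L^q}\le C\big(\sqrt{q/r}+q/r\big)|A|\le C\sqrt{L/n}\,|A| .
$$
By Minkowski's inequality in $L^{q/2}$, the same bound holds when $A$ has further, uncontracted indices. The blocks are independent, so by iteration
$$
\|\Theta(\bar Q_1,\dots,\bar Q_k)\|_{L^q}\le(C\sqrt{L/n})^k|\Theta| \tag{9}
$$
for every tensor $\Theta$ with at least $2k$ indices.

By symmetry, $\langle\Theta,B_k\rangle=\mathsf E_y[F\,\Theta(\bar Q_1,\dots,\bar Q_k)]$. Cauchy–Schwarz, (8) and (9) give the first claim for $k\ge1$. The case $k=0$ is trivial.

For the second claim let $\Theta$ have $2k+1$ indices, and put $u=\Theta(\bar Q_1,\dots,\bar Q_k)\in\mathbb R^D$. With $j$ running over the last block, symmetry and Cauchy–Schwarz give
$$
\langle\Theta,J_k\rangle=\mathsf E_y\frac1r\sum_j(R_jF)\langle u,y_j\rangle\le\Big(\mathsf E_y\frac{(R_1F)^2}F\Big)^{1/2}\big(\mathsf E_y[FH^2]\big)^{1/2},
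$$
where $H^2=\frac1r\sum_j\langle u,y_j\rangle^2$. Given $u$, the variable $H^2$ has the law of $|u|^2\chi_r^2/r$. As $q\le r$, we have $\|H\|_{L^q}\le C\|u\|_{L^q}$. Apply (8) and (9). $\square$

**Proposition A.5 (Divergence Bound).** *If $n\ge CL$ for a sufficiently large $C$, then*
$$
\mathsf E\frac{|\nabla^*B_1|^2}\varrho\le\frac{CL}n\,\mathcal D^2,\qquad\text{where }\ \mathcal D^2=\mathsf EF+\mathsf E\frac{(R_1F)^2}F .
$$

*Proof.* Put $I=\|\nabla\varrho/\sqrt\varrho\|$ and $t_k=\|\nabla^*B_k/\sqrt\varrho\|$. These are finite by (6), since $\varrho\ge\eta$. Let $\hat B_k=B_k/\sqrt\varrho$. The product rule gives
$$
\frac{\nabla^*B_k}{\sqrt\varrho}=\nabla^*\hat B_k-\frac{B_k}\varrho\cdot\frac{\nabla\varrho}{2\sqrt\varrho},\qquad\nabla\hat B_k=\frac{\nabla B_k}{\sqrt\varrho}-\frac{B_k}\varrho\otimes\frac{\nabla\varrho}{2\sqrt\varrho}.
$$
Apply (F1) to $\hat B_k$, and use $|B_k|\le\lambda^k\varrho$. This yields
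$$
t_k\le\|\nabla B_k/\sqrt\varrho\|+\lambda^k(\mathcal D+I).
$$
By (7) and Lemma A.4, $\|\nabla B_k/\sqrt\varrho\|\le C\lambda^k\mathcal D+t_{k+1}$. Therefore
$$
t_k\le t_{k+1}+C\lambda^k(\mathcal D+I)\quad(1\le k<L),\qquad I\le C\mathcal D+t_1 .
$$

At level $L$ the unweighted bound (6) is strong enough. Since $\|F\|^2+\|R_1F\|^2\le e^L\eta\,\mathcal D^2$, it gives
$$
t_L^2\le\eta^{-1}\big(\|B_L\|^2+\|\nabla B_L\|^2\big)\le C(4eL/n)^L\mathcal D^2\le C\lambda^2\mathcal D^2 .
$$
Summing over $k$, with $\lambda\le\frac12$, we obtain $t_1\le C\lambda(\mathcal D+t_1)$. When $n/L$ is large, the last term can be absorbed on the left. $\square$

### A.4 Stage III: The Gradient Error

**Theorem A.6 (Main Result, Conditioned Form).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Under the assumptions of Theorem 4.1, let $\mathcal G$ be as in Section A.1. Put $\eta=c_0\varepsilon^2\delta$ and*
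$$
\nu_t=\frac{\mathrm{law}(X_t\mid\mathcal G)+\eta\gamma}{1+\eta}.
$$
*There is a Borel vector field $\xi_t(x)$ such that*
$$
\partial_t\nu=\Delta\nu-\operatorname{div}\big((b+\xi-x)\nu\big),\qquad\int_0^T\!\!\int|\xi_t|^2d\nu_t\,dt\le\varepsilon^2\Lambda^2T\quad\text{for all }T .
$$

*Proof.* Let $\varphi\in C_c^\infty(\mathbb R^D)$. Test (4) against $z\,\varphi(Gw)$ and average over $G$. Since $R_j\varphi(x)=\langle y_j,\nabla\varphi\rangle$, symmetry gives
$$
\frac d{dt}\mathsf E[\rho\varphi]=\mathsf E\big[\langle y_1,\nabla\varphi\rangle\big(f\langle y_1,b\rangle-R_1f\big)\big]=\mathsf E\big\langle\nabla\varphi,\ \rho b+B_1[f]b-J_0[f]\big\rangle .
$$
By (7), $J_0[f]=\nabla\rho-\nabla^*B_1[f]$. Put $\bar\rho=\rho+\eta$. Then
$$
\frac d{dt}\mathsf E[\bar\rho\varphi]=\mathsf E\big\langle\nabla\varphi,\ \bar\rho(b+\xi)-\nabla\bar\rho\big\rangle,\qquad\xi=\frac{\nabla^*B_1[f]+B_1[f]b-\eta b}{\bar\rho}. \tag{10}
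$$
This is the stated Fokker–Planck equation.

To bound $\xi$, put $M=\sqrt{K/\eta}$ and split
$$
f+\eta=F+h,\qquad F=\min(f,M)+\eta,\qquad h=(f-M)_+ .
$$
Then $B_1[f]=B_1[F]+B_1[h]$ and $\bar\rho\ge\mathsf E_yF\ge\eta$. Moreover $\eta\le F\le e^L\eta$, where
$$
L=\lceil\log(1+M/\eta)\rceil\le C\big(\Lambda^2+\log(1/\eta)\big).
$$

Apply Lemma A.4 and Proposition A.5 to $F$. Apply (6) with $k=1$, together with (F1), to $h$. Using $\mathsf EF\le2$ and $\Lambda\ge1$, we obtain
$$
\int|\xi_t|^2d\nu_t\le\frac{CL}n\Big(\Lambda^2+\mathsf E\frac{(R_1f)^2}{f+\eta}\Big)+\frac{C\Lambda^2}{n\eta}\big(\|h\|^2+\|R_1h\|^2\big)+C\eta\Lambda^2 .
$$
We have $\|h\|^2+\|R_1h\|^2\le M^{-2}\mathsf E[f^4+f^2(R_1f)^2]$. By Lemma A.1, its time average is at most $2K/M^2=2\eta$. The third bound of Lemma A.1 then gives
$$
\frac1T\int_0^T\!\!\int|\xi_t|^2d\nu_t\,dt\le C_2\Lambda^2\Big(\frac Ln+\eta\Big)
$$
with an absolute constant $C_2\ge1$. Choose $c_0=1/(2C_2)$. Then choose the constant in (3) so large that $C_2L/n\le\varepsilon^2/2$ and all the conditions on $n$ above hold. $\square$

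*Proof of Theorem 4.1.* Take $\mathcal G$ to be the whole space. Then $\nu_0=\gamma$ and $\mathrm{TV}(\mathrm{law}\,X_t,\nu_t)\le\eta\le\delta$. The curve $\nu_t$ is weakly continuous, because $X$ has continuous paths. Its first moments are bounded, by Lemma A.1. So (F3) provides a perturbed run with marginals $\nu_t$ and gradient error $\xi_t(\tilde Z_t)$. $\square$

## B Dimension Lower Bounds

Every perturbed run can be written as
$$
\tilde Z_t=\Xi_t+\int_0^te^{-(t-s)}(b_s(\tilde Z_s)+\xi_s)\,ds,\qquad\Xi_t\sim\gamma. \tag{11}
$$

### B.1 Proof of Theorem 4.2(a)

Let $g_i$ denote the rows of $G$. Since $X_t^1\le|g_1|$, we have $\mathbb P(X_t^1>\Lambda/4)\le16d/\Lambda^2\le0.04$. Also $\Lambda\ge20$, so $\mathbb P(\Xi_t^1<-\Lambda/10)\le0.03$.

Suppose that training is faithful, and let $t\ge2$. By (11), $\int_0^te^{-(t-s)}\xi^1_s\,ds\le-\Lambda/2$ with probability at least $\frac12$. Squaring and integrating in $t$ gives $\int_0^T\mathbb E|\xi_t|^2dt\ge(T-2)\Lambda^2/8$. This exceeds $\Lambda^2T/16$ when $T>4$. $\square$

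### B.2 A Loss That Finds a Stretched Direction

Fix a sufficiently small absolute constant $a\le1/100$, and fix $\alpha\in(0,a/5]$. We let $\Lambda\to\infty$ with
$$
n=\lceil\Lambda^2/\alpha^2\rceil,\qquad D=\lceil e^{17a^2\Lambda^2}\rceil,\qquad m=600/\alpha^2,\qquad T=12mD .
$$
Divide $[0,T/3]$ into $D$ windows of length $4m$. Each window has three phases, with a threshold $h_t$:

| Phase | Length | $h_t$ |
|---|---|---|
| push | $m$ | $-1/4$ |
| test | $m$ | $1+4a\alpha$ |
| commit | $2m$ | $1/2$ |

In window $i$ let
$$
U_t(x)=-\Lambda^2\max\Big\{0,\ \max_{j<i}\big(x_j/\Lambda-\tfrac14\big),\ x_i/\Lambda-h_t\Big\}.
$$
After the last window, let $j$ range over all coordinates and drop the last entry. This loss is $\Lambda$-Lipschitz. If the maximum is positive, call the first coordinate $k$ attaining it *active*, and set $b_t=\Lambda\mathbf e_k$. Otherwise set $b_t=0$. Then $b_t=-\nabla U_t$ almost everywhere.

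**Lemma B.1.** *Uniformly for $t\in[2T/3,T]$, we have $\mathbb P(\max_iX_t^i\ge(1+a\alpha)\Lambda)\to1$.*

*Proof.* Put $\zeta=X/\Lambda$ and $r_i=|g_i|^2/n$. By (2),
$$
d\zeta=(Sb/\Lambda-\zeta)\,dt+dM,\qquad S_{ij}=\frac{\langle g_i,g_j\rangle}n-\frac{\Lambda^2}n\zeta_i\zeta_j,
$$
where, given $G$, $M$ is a continuous martingale with $d\langle M_i\rangle\le2r_i\Lambda^{-2}dt$. Write $\zeta=u+N$, where
$$
N(t)=e^{-t}\zeta(0)+\int_0^te^{-(t-s)}dM(s),\qquad\dot u=-u+Sb/\Lambda,\qquad u(0)=0 .
$$

*Step 1: typical events.* The following hold with probability $1-o(1)$.

1. $|\langle g_i,g_j\rangle/n-\delta_{ij}|\le\alpha$ for all $i,j$, and the index $i^*$ maximizing $r_i$ has $r_{i^*}\ge1+8a\alpha$.
2. $|N_j(t)|\le0.01$ for all $j$ and all $t\le T$.
3. For every $i$, the increment of $M_i$ over its test phase is at most $ma\alpha/2$ in absolute value. So is the increment of $\int\operatorname{sgn}(\zeta_i-\frac12)\,dM_i$ over the first half of its commit phase.
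4. $|N_{i^*}|\le a\alpha$ throughout window $i^*$.

In item 1, each deviation has probability at most $2e^{-c\Lambda^2}$ by Bernstein's inequality, and there are $D^2$ pairs. By Cramér's theorem, $\mathbb P(r_i\ge1+8a\alpha)\ge e^{-(16a^2+o(1))\Lambda^2}$, and the $D$ rows are independent.

Now condition on such a $G$, so that $d\langle M_i\rangle\le4\Lambda^{-2}dt$. On a time interval $[k,k+1]$, the stochastic integral in $N_j$ is bounded by the supremum of the martingale $|\int_0^te^{s-k}dM_j|$, whose quadratic variation is at most $C\Lambda^{-2}$. The exponential martingale inequality and a union bound over $O(DT)$ pairs give item 2 for small $a$. The initial term is handled by $X_0\sim\gamma$. The same estimate gives item 4, which concerns one coordinate and a bounded time interval, and for which $\mathbb E[\zeta_{i^*}(0)^2\mid G]\le2/\Lambda^2$. Each event in item 3 fails with probability at most $2e^{-ma^2\alpha^2\Lambda^2/32}=o(1/D)$.

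Assume items 1–4. As long as $|\zeta|_\infty\le2$,
$$
|S_{jk}|\le2\alpha\quad(j\ne k),\qquad r_j-4\alpha^2\le S_{jj}\le r_j .
$$
These bounds imply $|\zeta|_\infty\le1.02$, so by continuity they hold on all of $[0,T]$.

*Step 2: two states.* Call the state *empty* if $|u_j|\le0.02$ for all $j$. Say that it *holds $j$* if window $j$ is over, $u_j\ge\frac34$, $r_j>1+3a\alpha$, and $|u_k|\le0.02$ for all $k\ne j$.

A holding state persists. Indeed, the entry of $j$ in the maximum is at least $0.49$ and all other entries are at most $0.28$. So $j$ is active, and the equation for $u$ preserves the defining inequalities.

*Step 3: one window.* Suppose window $i$ starts empty. Every other coordinate stays inactive, with $|u_j|\le0.02$. Hence
$$
d\zeta_i=\big(S_{ii}\mathbf 1\{\zeta_i>h_t\}-\zeta_i\big)dt+dM_i .
$$
Coordinate $i$ is active throughout the push phase, which ends with $u_i\ge r_i-5\alpha^2$. After that, two events settle the outcome of the window:

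- If $\zeta_i\le\frac14$ at some time, then $u_i\le0.26$ and $i$ stays inactive. We say that $i$ is *rejected*.
- If $\zeta_i\ge\frac34$ at some time in the commit phase, then $u_i\ge0.74$ and $i$ stays active. We say that $i$ is *accepted*.

One of these occurs by the middle of the commit phase. Otherwise, Tanaka's formula and item 3 would make $|\zeta_i-\frac12|$ grow by at least $0.2m-ma\alpha/2>1$. So the window ends with $|u_i|\le0.02$ or with $u_i\ge\frac34$.

If $r_i\le1+3a\alpha$, the drift of $\zeta_i$ in the test phase is at most $-a\alpha$ while $\zeta_i>\frac14$. Without rejection, $\zeta_i$ would fall by at least $ma\alpha/2>4$, which is impossible. Thus the window ends either empty or holding $i$.

If $i=i^*$, then $u_i\ge r_i-5\alpha^2$ and item 4 give $\zeta_i\ge1+6a\alpha>h_t$. So $i$ remains active, this bound on $u_i$ persists, and $i$ is accepted.

*Step 4: conclusion.* By Steps 2 and 3, at time $T/3$ the state holds some index $J$, which is determined at that time. For $t\ge2T/3$ we have $u_J(t)\ge r_J-5\alpha^2\ge1+2a\alpha$. Also
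$$
N_J(t)=e^{-(t-T/3)}N_J(T/3)+\int_{T/3}^te^{-(t-s)}dM_J(s).
$$
The first term is at most $a\alpha/2$ in absolute value. The second has variance at most $2/\Lambda^2$, for any $G$ satisfying item 1. Chebyshev's inequality finishes the proof. $\square$

### B.3 Proof of Theorem 4.2(b)

Let $\varepsilon\le a^2/15$ and $\alpha=3\varepsilon/a$, so that $d\ge a^2\Lambda^2/(9\varepsilon^2)$. Suppose that training is faithful, and take the corresponding perturbed run on $[0,T]$.

Let $v_t$ be the vector with entries $(\tilde Z_t^i-\Lambda)_+$, and let $k_t$ be its number of nonzero entries. By (11),
$$
k_t\le\#\{i:\Xi_t^i>\Lambda/2\}+\frac4{\Lambda^2}\Big(2\Lambda^2+2\int_0^te^{-(t-s)}|\xi_s|^2ds\Big).
$$
Since $De^{-\Lambda^2/8}\le1$ for large $\Lambda$, we get $\int_0^T\mathbb Ek_t\,dt\le17T$. Likewise $\mathbb E|v_0|^2\le1$.

By Itô's formula, the drift of $\frac12|v|^2$ is
$$
\langle v,b-\tilde Z\rangle+\langle v,\xi\rangle+k_t\le-\tfrac12|v|^2+\tfrac12|\xi|^2+k_t,
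$$
where we used that each coordinate of $b$ is at most $\Lambda$. Therefore
$$
\frac1T\int_0^T\mathbb E|v_t|^2dt\le\varepsilon^2\Lambda^2+35 .
$$

On the other hand, Lemma B.1 and $\delta\le\frac14$ give $\mathbb P(|v_t|\ge a\alpha\Lambda)\ge\frac12$ for $t\in[2T/3,T]$. The same average is then at least $a^2\alpha^2\Lambda^2/6=\frac32\varepsilon^2\Lambda^2$. This is a contradiction for large $\Lambda$. $\square$

## C Proofs of the Corollaries

### C.1 Proof of Corollary 4.3

Let $\nu_t$ be as in Theorem A.6. Given $\mathcal G$, the $d$ columns of $G$ all have the law of $X_0$, and their joint relative entropy with respect to $\gamma^{\otimes d}$ is $\log(1/\mathbb P(\mathcal G))$. By superadditivity and convexity, $\mathrm{KL}(\nu_0\|\gamma)\le d^{-1}\log(1/\mathbb P(\mathcal G))$. Apply Girsanov's entropy bound to the process supplied by (F3). It gives
$$
\mathrm{KL}(\nu_T\|\mathrm{law}\,Z_T)\le\frac1d\log\frac1{\mathbb P(\mathcal G)}+\frac{\varepsilon^2\Lambda^2T}4 . \tag{12}
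$$

For (a), take $\varepsilon^2=\tau^2/(1+\Lambda^2T)$, so that the hypothesis implies (3). Let
$$
\mathcal G=\{G:\mathbb E[h(X_T)\mid G]>\mathbb Eh(Z_T)+\tau\}.
$$
This set is invariant under $G\mapsto GO$. If $\mathbb P(\mathcal G)\ge\delta$, the right side of (12) is at most $\tau^2/2$. Pinsker's inequality then gives
$$
\mathrm{TV}\big(\mathrm{law}(X_T\mid\mathcal G),\mathrm{law}\,Z_T\big)\le\tau/2+\eta<\tau,
$$
which contradicts the definition of $\mathcal G$. So $\mathbb P(\mathcal G)<\delta$. Repeat the argument for $1-h$.

For (b), take $\mathcal G$ to be the whole space. Combine (12) with the inequality $\nu(A)\log(1/\mu(A))\le\mathrm{KL}(\nu\|\mu)+\log2$. $\square$

### C.2 Proof of Corollary 4.4

Put $U=\beta m\mathcal L$ and $\pi\propto e^{-U}\gamma$. Each neuron's block of $\nabla U$ has norm at most $\beta$, so $b$ has level $\beta\sqrt m$. Apply Theorem A.6 with $\mathcal G$ the whole space, and let
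$$
I_t=\int\Big|\nabla\log\frac{d\nu_t}{d\pi}\Big|^2d\nu_t .
$$
In (10) the density is bounded below and lies in $L^2(0,T;H^1(\gamma))$, and the flux lies in $L^2$. So we may differentiate the entropy:
$$
\frac d{dt}\mathrm{KL}(\nu_t\|\pi)\le-\frac12I_t+\frac12\int|\xi_t|^2d\nu_t .
$$
The oscillation of $\mathcal L$ is at most $2$, so $\mathrm{KL}(\gamma\|\pi)\le2\beta m$. Hence
$$
\int_0^TI_t\,dt\le4\beta m+\varepsilon^2\beta^2mT. \tag{13}
$$

Let $\nu^i$ and $\pi^i$ be the conditional laws of neuron $i$ given the others, under $\nu_t$ and $\pi$. As a function of one neuron, $U$ has oscillation at most $2\beta$. A potential of this oscillation multiplies the Gaussian log-Sobolev constant by at most $e^{2\beta}$ (Holley and Stroock, 1987). Therefore
$$
\sum_i\mathbb E_{\nu_t}\mathrm{KL}(\nu^i\|\pi^i)\le\tfrac12e^{2\beta}I_t .
$$

Fix $\mu$, and let $x^{(i)}$ be $x$ with neuron $i$ replaced by an independent sample from $\mu$. Since $\mathrm{KL}(\nu^i\|\gamma_p)\ge0$, the Gibbs variational principle gives
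$$
\mathbb E_{\nu_t}\mathrm{KL}(\nu^i\|\pi^i)\ge\mathbb E[U(x)-U(x^{(i)})]-\mathrm{KL}(\mu\|\gamma_p).
$$
Replacing one neuron changes each network output by at most $2/m$. Taylor's formula and the convexity of the $\ell_k$ give
$$
\sum_i\mathbb E[\mathcal L(x^{(i)})-\mathcal L(x)]\le\mathcal L(\mu)-\mathbb E_{\nu_t}\mathcal L+\frac2m .
$$
Combining the last three displays,
$$
\mathbb E_{\nu_t}\mathcal L\le\mathcal L(\mu)+\frac{\mathrm{KL}(\mu\|\gamma_p)}\beta+\frac2m+\frac{e^{2\beta}I_t}{2\beta m}.
$$
Average over time and use (13). Finally, $\mathbb E\mathcal L(X_t)\le\mathbb E_{\nu_t}\mathcal L+2\delta$. $\square$
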